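# On the Number of Running Buffers for Rearranging Distinct Objects on a Table with Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot with overhand grasps can put an object on any free part of the table or store it in an external buffer. We ask how many buffers it needs when the objects may all differ in shape and size. We assume that the table and the objects are *fat*, meaning star-shaped with respect to a disc comparable to their diameter. We also assume *slack* $\varepsilon$: the objects fit, in some arrangement, on a copy of the table that is smaller by a factor $1+\varepsilon$.

We prove that any start arrangement can then be taken to any goal arrangement with a number of buffers that depends only on $\varepsilon$ and the fatness constant. For any fixed fatness constant of at least 10, the worst case is $\exp(\Theta(1/\varepsilon))$. For fat convex objects it lies between $\exp(\varepsilon^{-c})$ and $\exp(O(\varepsilon^{-1/2}))$, where $c>0$. It is at most polynomial in $1/\varepsilon$ for discs of arbitrary radii, for fat polygons with boundedly many vertices, and for fat convex objects of comparable sizes. If star-shapedness is dropped, $n$ polygons of comparable sizes can require $\Omega(n)$ buffers at a fixed positive slack.

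## I. Introduction

Anyone who has reorganized a crowded desk has used two kinds of temporary storage. A few things go on the floor, and the rest are shuffled on the desk itself. A robot has the same two options, and the designer of its workcell must decide how much outside storage to provide.

Gao, Feng and Yu [2] formalized this as the *minimum number of running buffers* (MRB), the least number of objects that must be off the table at the same time. In their model, an object is put down on the table only at a goal pose. They proved that $n$ unlabeled uniform cylinders need $\Theta(\sqrt n)$ buffers in the worst case, and that labeled ones need at least as many. In that model, no fixed amount of storage serves all tasks. Later planners [3, 4] also use free space on the table. They do well in experiments, but give no guarantee that a crowded instance can be solved.

In this study, we allow both kinds of storage and let all objects be different. This diversity is the main difficulty. The hole left by a soda can takes any other can, whereas the hole left by an irregular object may take nothing else. We assume that the table and the objects are fat and that the instance has slack $\varepsilon$ (Sec. II). Slack is a property of the collection of objects. The start and goal arrangements themselves may be jammed.

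We make three contributions. First, we prove that under these assumptions MRB is bounded independently of the number of objects, the number of different shapes, and the range of sizes (Theorem V.1). Second, we show that the bound, which is exponential in $1/\varepsilon$, is tight up to the constant in the exponent. Without star-shapedness there is no such bound at all (Theorem IV.1). Third, we show that for fat convex objects the range of sizes governs the dependence on $\varepsilon$. Polynomially many buffers suffice for comparable sizes, but not for arbitrary sizes (Theorem IV.2).

The table below assumes a fat table, a fixed fatness constant of at least 10, and small slack $\varepsilon$.

| Objects | Worst-case MRB |
|---|---|
| Discs and fat polygons with at most $m$ vertices, any sizes | at most $(2/\varepsilon)^{O(m)}$ |
| Fat and convex, diameters within a factor $R$ | at most $(2/\varepsilon)^{O(R^2)}$ |
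| Fat and convex, any sizes | between $\exp(\varepsilon^{-c})$ and $\exp(O(\varepsilon^{-1/2}))$ |
| Fat, any sizes | $\exp(\Theta(1/\varepsilon))$ |
| Arbitrary simple polygons | $\Omega(n)$ for infinitely many $n$ |

**Related work.** Han et al. [1] studied tabletop rearrangement with overhand grasps and minimized the total number of buffers. Running buffers were introduced in [2] and studied further in [3]. The closest work to ours is [4], which plans in a bounded workspace. For identical objects it first solves an unlabeled instance and then corrects the labels, and we extend this idea to objects that are not interchangeable.

The lifting model of Bereg and Dumitrescu [5] permits temporary placements in the whole plane. Halperin et al. [6] minimize the space needed to reconfigure discs by translations. Kam et al. [7] study reconfiguration of one-dimensional bin packings and give algorithms for special cases with spare capacity. Fomin et al. [8] study how to insert equal discs into a packing by relocating a few others.

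On the technical side, the principle that a gain in the interior of a large region pays for a loss on its boundary appears in the theory of saturated packings [9]. Rounding to few types, shifting, and handling sizes in bands come from approximation schemes for packing [10, 11, 12]. Enclosing packed convex bodies in disjoint polygons is due to L. Fejes Tóth [13]. These works concern the existence of packings, while we must pass between two given packings that may have no clearance. We also use metric entropy bounds [14, 15], the Steinitz lemma [16], superimposed codes [17], and the familiar encoding of matching rules by jigsaw edges [18].

**Paper organization.** Sec. II defines the problem. Sec. III reduces distinct objects to few types and shows how to move typed objects. Sec. IV proves the lower bounds and Sec. V the upper bounds. Sec. VI concludes.

## II. Preliminaries

### A. Rearrangement with Internal and External Buffers

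The table is a compact set $W\subset\mathbb R^2$. Each of the $n$ labeled objects is identified with its compact footprint, and a pose is an element of $SE(2)$. Two sets *overlap* if their interiors meet. An *arrangement* places the objects in $W$ without overlaps.

A *move* takes one object from the table or from a buffer. It puts the object in a buffer, or at any pose in $W$ where it overlaps no other object. A buffer holds one object of any size. Moves are reversible, and an object may be moved many times.

**Problem 1.** Given arrangements $\mathcal A_1$ and $\mathcal A_2$, find a sequence of moves from $\mathcal A_1$ to $\mathcal A_2$ that minimizes the largest number of objects held in buffers at one time.

We write MRB for this minimum. An instance has *slack* $\varepsilon\in(0,1]$ if its objects have an arrangement on the scaled table $W/(1+\varepsilon)$. We write $|K|$ for area, and $R$ for the ratio of the largest to the smallest object diameter.

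### B. Fat Footprints

A compact set $K$ is *$\alpha$-fat*, with *center* $z$ and *size* $s$, if

- $K$ lies in the disc $B(z,s)$, and
- for every $x\in K$, the convex hull of $x$ and $B(z,s/\alpha)$ lies in $K$.

Convex sets of bounded aspect ratio are fat, as are many non-convex shapes. An instance is $\alpha$-fat if its table and its objects are. We put the center of $W$ at the origin. Constants in upper bounds may depend on $\alpha$.

**Proposition II.1.** *If $K$ is $\alpha$-fat with center $0$ and size $s$, then $tK+B(0,\lambda s/\alpha)\subseteq(t+\lambda)K$ for all $t,\lambda\ge0$.*

*Proof.* Assume $t+\lambda>0$. For $x\in K$ and $|y|\le s/\alpha$, the convex combination $(tx+\lambda y)/(t+\lambda)$ lies in $K$. ∎

## III. Structural Analysis: From Distinct Objects to Few Types

### A. Slots

By increasing $\alpha$ by a constant factor, we may assume that $\alpha$ and all object sizes are powers of two.

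A *$(T,\varepsilon)$-slot system* gives each object $K$ an $\alpha$-fat *slot* $S(K)\supseteq K$ with the same center and size, such that

- the slots of each size fall into at most $T$ classes under $SE(2)$, and
- all slots together have an arrangement on $W/(1+\varepsilon)$.

The *type* of an object or slot is its size together with its class. An object fits into every slot of its type. Slots drawn around the objects of $\mathcal A_1$ or $\mathcal A_2$ may overlap one another.

**Lemma III.1.** *After a further constant-factor increase of $\alpha$, every $\alpha$-fat instance with slack $\varepsilon$ has a $(T,\varepsilon/6)$-slot system, where*

*(a) $T=\exp(O(1/\varepsilon))$ in general;*

*(b) $T=\exp(O(\varepsilon^{-1/2}))$ if the objects are convex;*

*(c) $T=(2/\varepsilon)^{O(m)}$ if each object is a disc or a polygon with at most $m$ vertices;*

*(d) $T=(2/\varepsilon)^{O(R^2)}$ if the objects are convex and $n\ge CR^2/\varepsilon^2$, for a suitable $C=C(\alpha)$.*

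*Proof.* Normalize the objects of one size to center $0$ and size $1$. Suppose that they are split into $T$ classes so that $K'\subseteq(1+\varepsilon/3)K$ whenever $K$ and $K'$ are in the same class. Take the union of each class as its slot. This union is $\alpha$-fat. Scaling an arrangement on $W/(1+\varepsilon)$ by $1+\varepsilon/3$ shows that the slots fit on $W/(1+\varepsilon/3)$. It remains to count classes.

(a) The gauge $x\mapsto\min\{t:x\in tK\}$ takes values in $[1,\alpha]$ on the unit circle. It is $\alpha$-Lipschitz by Proposition II.1. As in [14], sample it at spacing at most $\varepsilon/(12\alpha)$ and round down to multiples of $\varepsilon/12$. Consecutive samples differ by at most one step, so there are $\exp(O(1/\varepsilon))$ possible records. Two gauges with the same record differ by at most $\varepsilon/3$, which gives the required inclusion.

(b) By Proposition II.1, classes of Hausdorff diameter $\gamma=\varepsilon/(3\alpha)$ suffice. Bronshtein's theorem [15] splits the compact convex subsets of the unit disc into $\exp(O(\gamma^{-1/2}))$ such classes.

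(c) Round the radius of a disc, or the vertices of a polygon, to a grid of mesh $\gamma/2$. If two simple polygons have corresponding vertices within $\gamma$, their boundaries have the same winding number about every point farther than $\gamma$ from the first polygon. So the second lies in the $\gamma$-neighborhood of the first.

(d) Take an arrangement on $W/(1+\varepsilon)$. Surround each object of size $s$ by a concentric square of side $2s$. Whenever two squares overlap, clip both by a line separating the two objects. Each square meets $O(R^2)$ others, by an area count. We obtain non-overlapping $2\alpha$-fat convex polygons with $O(R^2)$ vertices that contain the objects.

The table has size $\Omega(\sqrt n/R)$ times the largest object size. For large $C$, Proposition II.1 therefore puts these polygons inside $W/(1+\varepsilon/2)$. Apply the construction of (c) to them with slack $\varepsilon/2$. ∎

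### B. Moving Typed Items

An *item* is an object, or a group of objects that is relocated as a whole, one object at a time. Each item has a type and fits into every slot of that type. A *pattern* for a square cell is a set of non-overlapping slots inside it.

**Lemma III.2.** *Consider finitely many non-overlapping cells, and items of at most $k$ types, each overlapping some cell. Some cells are assigned a pattern. Each such cell lies in $W$ and is overlapped by nothing but items. Let $a_i(c)$ count the items of type $i$ that overlap cell $c$, and let $p_i(c)$ count the slots of type $i$ in its pattern. Suppose that for every $i$,*
$$a_i(c),\,p_i(c)\le\mu_i\ \text{ for all }c,\qquad \sum_c a_i(c)\le\sum_c p_i(c),$$
*and that $(2k+1)\mu_i$ spare slots of type $i$ are available on the table outside the cells. Then all items can be brought into slots, moving each once and using no buffer.*

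*Proof.* The Steinitz lemma [16] states that vectors of norm at most 1 in a $k$-dimensional normed space, with sum zero, can be ordered so that all partial sums have norm at most $k$.

Let $v(c)$ have coordinates $(a_i(c)-p_i(c))/\mu_i$. The mean $\bar v$ has no positive coordinate. Apply the lemma to $(v(c)-\bar v)/2$ in the maximum norm. In the resulting order, every partial sum of the $v(c)$ is at most $2k$ in every coordinate.

Visit the cells in this order. At cell $c$, move each unmoved item that overlaps $c$ to a vacant slot, either in an earlier cell or among the spares. Then $c$ is empty and its pattern can be used. The number of type-$i$ items moved so far is at most
$$\sum_{c'<c}a_i(c')+a_i(c)\le\sum_{c'<c}p_i(c')+(2k+1)\mu_i,$$
so a vacant slot always exists. ∎

**Lemma III.3.** *Suppose that items occupy non-overlapping slots and each type has a vacant slot. Then any assignment of the items to distinct slots of their types can be reached with no buffer, moving each item at most twice.*

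*Proof.* While possible, move an item whose target is vacant. When this stops, the misplaced items form cycles. Move one item to a vacant slot, finish its cycle, and repeat. ∎

## IV. Lower Bounds on MRB

Both constructions are jigsaw puzzles with two solutions. Any passage from one solution to the other must leave many pieces unmatched, and unmatched pieces waste area. All constants in this section are absolute.

### A. A Puzzle with Two Solutions

Let $N=q^2$ with $q$ large and even. Fix a simple 4-regular bipartite graph $H$ with $N$ vertices on each side and no 4-cycle, in which every set of $N/2$ left vertices has at least $(1/2+\kappa)N$ neighbors.

Such a graph exists for a small constant $\kappa>0$. A random bipartite pairing has no cycle of length 2 or 4 with probability bounded away from zero [19]. It fails the second condition with probability at most $4^N\binom{\lceil(2+4\kappa)N\rceil}{2N}/\binom{4N}{2N}=o(1)$.

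Order the edges at each vertex cyclically. Let $a(e)$ and $b(e)$ be the successors of edge $e$ at its left and right ends.

Each edge $e$ gets a *tile* $X_e$. In its standard pose, a tile resembles the square $[-1,0]^2$. It contains the disc of radius $1/4$ about $(-\frac12,-\frac12)$ and lies in the concentric unit disc. Let $\rho(x,y)=(y,-x)$. We will design the tiles so that the four tiles at any vertex, taken in cyclic order and put in poses $\mathrm{id},\rho,\rho^2,\rho^3$, fit together in the *block* $[-1,1]^2$.

In $\mathcal A_1$, the $N$ left blocks fill a square of side $2q$. In $\mathcal A_2$, the $N$ right blocks fill the same square. The table is the concentric square of side $2q(1+\varepsilon)$. The instance has slack $\varepsilon$, and
$$|W|\le 4N+12\varepsilon N. \tag{1}$$

Fix a sufficiently small constant $\eta>0$. A tile $Y$ is *docked* to $X$ if, in coordinates where $X$ has the standard pose, the pose of $Y$ agrees with $\rho$ to within $\eta$ on $[-2,2]^2$. Two tiles whose poses agree to within $O(\eta)$ overlap. Hence docking is an injective partial map, and four successive dockings pass through four distinct tiles and return to the first.

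Call $X_e$ *good* if it is on the table and $X_{a(e)}$ or $X_{b(e)}$ is docked to it.

**Lemma IV.1.** *In every plan there is a moment, possibly while an object is being carried, at which at least $\kappa N$ tiles are not good.*

*Proof.* Call a vertex of $H$ *assembled* if its four tiles form a docking cycle. The assembled vertices form an independent set $I$, because a tile lies in at most one docking cycle. Initially $I$ is the left side, and finally it is the right side. Picking up or putting down one object changes $I$ by at most one vertex. So at some moment $I$ has exactly $N/2$ left vertices, and then $|I|\le N-\kappa N$.

Suppose that $g$ tiles are not good at this moment. By injectivity, all but $4g$ tiles lie in docking cycles of four good tiles. Such a cycle gives four distinct edges of $H$ in which cyclically consecutive edges share a vertex. These edges span a forest, so all four share one vertex. Hence $|I|\ge N-g$, and $g\ge\kappa N$. ∎

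Tiles recognize their successors by a superimposed code [17], which we make robust to shifts. Divide $[0.7,0.8]$ into $m$ equal open intervals $J_1,\dots,J_m$.

**Lemma IV.2.** *There is $c_0>0$ such that, for large $m$ and $4N\le e^{c_0m}$, there are sets $P_e\subseteq\{1,\dots,m\}$ with the following property. Put $Q_e=P_{a(e)}\cup P_{b(e)}$. Let $e'\notin\{a(e),b(e)\}$, and let $t_1,\dots,t_m$ be any arithmetic progression whose step is at least half the interval length. Then some $p\in P_{e'}$ has $t_p\notin\bigcup_{i\in Q_e}J_i$. In particular, $P_{e'}\not\subseteq Q_e$.*

*Proof.* Put each $p$ in each $P_e$ independently with probability $1/10$. Except with probability $Ne^{-\Omega(m)}$, every $Q_e$ has at most $m/4$ elements.

Which interval contains each $t_p$ is determined by the signs of $O(m^2)$ affine functions of the first term and the step. So there are $O(m^4)$ cases. Fix $e$, $e'$, a case, and a set $Q_e$ of size at most $m/4$. Each interval contains at most two terms, so at least $m/2$ terms miss the intervals of $Q_e$. The independent set $P_{e'}$ avoids all their indices with probability at most $0.9^{m/2}$. A union bound finishes the proof. ∎

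### B. Non-Convex Tiles

Let $h>0$ be small. For $P\subseteq\{1,\dots,m\}$, define a profile $f_P$ on $[0,1]$. It has a symmetric tent of height $1/5$ on $[0.4,0.6]$ and a symmetric tent of height $h$ on each $J_p$ with $p\in P$. Elsewhere it is zero.

The tile $X_e$ is the square $[-1,0]^2$ with two sides changed:

- Its right side is pushed out to $x=f_{P_e}(-y)$, giving one *tooth* and small *pins*.
- Its top side is pushed in to $y=-f_{Q_e}(-x)$, giving one *notch* and small *sockets*.

The tiles $X_e$ and $\rho X_{e'}$ do not overlap when $P_{e'}\subseteq Q_e$, so all blocks fit.

The *blank* is the tile without pins or sockets, and it has area 1. The *core* is the blank minus the rectangle $[-0.8,-0.7]\times[-h,0]$. It has area $1-h/10$ and lies in every tile.

**Lemma IV.3.** *There is a constant $\lambda>0$ such that the following holds for all $m$ and all $h\le\lambda$. If no tile is docked to a tile $X$ on the table, then the notch of $X$ contains a set of area $\lambda$ whose points are farther than $\lambda$ from all tiles.*

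*Proof.* Otherwise take counterexamples with $\lambda\to0$ and with $X$ in standard pose. Boundedly many tiles lie near $X$, so their poses converge along a subsequence. In the limit we obtain non-overlapping blanks that cover the notch.

Some blank other than $X$ contains the tip of the notch, and its angle there is at most the notch angle. The only point of a blank with such a small angle is the tip of its tooth, where the two angles are equal. This determines the pose of that blank to be $\rho$. Late in the sequence the corresponding tile is docked to $X$, a contradiction. ∎

**Lemma IV.4.** *Let $h$ be below a suitable constant. If $n'$ tiles are on the table and $g$ of them are not good, then $|W|\ge n'+gh/30$.*

*Proof.* Let $Y$ be docked to $X$, with $X$ in standard pose. Write the line carrying the flat parts of the toothed side of $Y$ as $y=\ell(t)$, where $t=-x$. Both tiles are flat near $t=0.2$ and $t=0.9$. So $\ell\ge0$ at these points, and hence on $[0.2,0.9]$.

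Suppose that $X$ is not good. The $t$-coordinates of the $m$ possible pin tips of $Y$ form a progression as in Lemma IV.2 and lie in $[0.69,0.81]$. So some pin tip is over a point where $X$ has no socket, and there $\ell\ge h$. Since $\ell$ is affine and nonnegative on $[0.2,0.9]$, we get $\ell\ge h/3$ on $[0.7,0.8]$.

Give $X$ the rectangle $[-0.8,-0.7]\times[-h,0]$ as its *claim*. If $X$ is not good, extend the claim up to height $h/3$. The claim lies in $W$ and overlaps neither the core of $X$ nor that of $Y$.

These two cores cover the $0.05$-neighborhood of the claim, except for a strip of width $O(\eta+h)$. A core is a union of convex sets of area bounded below, so it contains a disc of constant radius within distance $0.02$ of each of its points. Hence no third core comes within $0.02$ of the claim. Every claim lies within $2h$ of its own core, and the claim of $Y$ is on another side of $Y$. So no two claims or cores overlap.

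Let $u$ tiles have nothing docked to them. Notches lie in $W$, and each point lies in at most a constant number $C$ of them. Lemma IV.3 thus supplies further area $\lambda u/C$, disjoint from all cores and claims. Altogether,
$$|W|\ge n'\Big(1-\frac h{10}\Big)+(n'-u)\frac h{10}+(g-u)\frac h{30}+\frac{\lambda u}{C}.$$
For small $h$ this is at least $n'+gh/30$. ∎

**Theorem IV.1.** *(a) For every sufficiently small $\varepsilon$, there is an instance with slack $\varepsilon$, a square table, and 10-fat polygons of equal size, for which $\mathrm{MRB}\ge\exp(\Omega(1/\varepsilon))$.*

*(b) There is $\varepsilon_0>0$ such that, for infinitely many $n$, some instance with slack $\varepsilon_0$ on a square table has $\mathrm{MRB}=\Omega(n)$. Its objects are simple polygons, each containing a disc of radius $1/4$ and contained in a disc of radius 1.*

*Proof.* Let $\beta$ tiles be off the table at the moment given by Lemma IV.1. The plan then uses at least $\beta-1$ buffers. By (1) and Lemma IV.4,
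$$\kappa N\le\beta+30(12\varepsilon N+\beta)/h .$$
If $\varepsilon\le\kappa h/720$, then $\beta\ge\kappa hN/62$. Take $N$ as large as Lemma IV.2 allows, so that $N=\exp(\Theta(m))$.

For (a), put $h=1/(40m)$ and choose the largest $m$ with $\varepsilon\le\kappa h/720$. Then $m=\Theta(1/\varepsilon)$. Pins and sockets have slope $1/2$. The disc of radius $1/10$ about $(-\frac12,-\frac12)$ lies on the inner side of the line through every side of a tile, so the tiles are 10-fat with size 1.

For (b), keep $h$ and $\varepsilon$ fixed and let $m$ grow. ∎

### C. Convex Tiles

Two convex tiles cannot interlock. We therefore compare their codes through a row of small quadrilaterals.

Let $d=1/(2m+1)$. For $i=1,\dots,2m+1$ and $t=id$, take the *lower vertex*
$$\big(-t,\ -d+d^2(t-d)(1-t)\big)$$
and, as the *upper vertex*, its mirror image in the $x$-axis. The vertices with $i=1$ and $i=2m+1$ are *fixed*, and the others are *free*. For $i=2p$, make two versions of each of the two vertices, numbered 0 and 1. Displace every free vertex, each version separately, by at most $d^5$ in each coordinate.

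A set $P\subseteq\{1,\dots,m\}$ selects a lower chain and an upper chain, which use version 1 exactly at the positions in $P$. The tile $X_e$ is bounded by

- the lower chain of $Q_e$,
- the image under $\rho^{-1}$ of the upper chain of $P_e$, and
- two axis-parallel segments ending at $(-1,-1)$.

It is convex for large $m$, since the second differences of a chain are $2d^4+O(d^5)$ in magnitude.

In a block, join facing vertices with the same index by *rungs*. These cut each of the four gaps between tiles into $2m$ quadrilaterals measuring about $d\times2d$. The quadrilaterals and the central square $[-d,d]^2$ are also objects. All objects are convex and 3-fat, and they fill each block exactly.

No rung joins a lower version 0 to an upper version 1. At position $p$, the numbers of rungs of the other three kinds are determined by how many sets $P_e$ and how many sets $Q_e$ contain $p$. So $\mathcal A_1$ and $\mathcal A_2$ use the same collection of quadrilaterals, and we match their labels arbitrarily.

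Call a chain segment or rung *generic* if it has a free endpoint. Copies related by a power of $\rho$ count as the same segment. All other sides are axis-parallel in a block. Let $\varphi(\sigma)=O(d^2)$ be the signed angle from the nearest axis direction to the segment $\sigma$.

**Lemma IV.5.** *The displacements can be chosen so that $|\sum_\sigma c_\sigma\varphi(\sigma)|\ge\xi$, where $\xi=m^{-O(1)}$, for all integer coefficients on generic segments with $0<\sum|c_\sigma|\le8$.*

*Proof.* View each segment as a complex number $z_\sigma$. Multiply $|c_\sigma|$ copies of $z_\sigma$ or of $\bar z_\sigma$, according to the sign of $c_\sigma$, over all $\sigma$. Let $F$ be the imaginary part of the square of this product. Then $|F|\le2|\sum c_\sigma\varphi(\sigma)|$, and $F$ is an integer polynomial of degree at most 16 in the vertex coordinates.

As a polynomial in the free coordinates, $F$ is not zero. To see this, take $\sigma$ with $c_\sigma\neq0$ and let a free endpoint circle closely around the other endpoint. The argument of $z_\sigma$ makes a full turn while the other arguments barely change.

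Choose the displacements at random among the multiples of $d^C$. There are $O(m^8)$ coefficient vectors. For a large constant $C$, the Schwartz–Zippel bound shows that all the values $F$ are nonzero with positive probability. A nonzero value is at least $d^{16C}$ in magnitude. ∎

Let $\zeta$ be a sufficiently small constant multiple of $\xi$.

**Lemma IV.6.** *There is $w=m^{-O(1)}$ with the following property. Let $v$ be a vertex of an object on the table, and suppose that at most area $w$ of $B(v,d/10)$ is uncovered. Then there are at most four objects, including this one, each having a corner or a side within $O(\zeta d)$ of $v$, whose angles there sum to $2\pi+O(\zeta)$. A side counts as angle $\pi$.*

*Proof.* A bounded number of objects meet the disc, each with at most two consecutive sides. Consider the distances from $v$ to these sides. By pigeonhole, there is a radius $r=\zeta^id/10$ with $i=O(1)$ such that none of the distances lies in $(\zeta r,r]$.

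All angles are close to $\pi/2$ or $\pi$. So inside $B(v,r)$, each object is a half-plane or a sector, with boundary or apex within $O(\zeta r)$ of $v$. An object of angle $\theta$ covers area $(\theta/2+O(\zeta))r^2$ of this disc. Take $w$ to be the least possible value of $\zeta r^2$. ∎

We call this collection of corners and sides the *star* at $v$.

**Lemma IV.7.** *If at most area $w$ is uncovered within distance 1 of a tile $X$ on the table, then $X$ is good.*

*Proof.* Write a corner as $\sigma\to\sigma'$ if its interior is swept counterclockwise from side $\sigma$ to side $\sigma'$. Its angle is $\varphi(\sigma')-\varphi(\sigma)$ plus $\pi/2$ or $\pi$. By Lemmas IV.5 and IV.6, each generic segment occurs in a star equally often as a first side and as a second side.

At a free lower vertex with left segment $\ell$, right segment $\ell'$ and rung $r$, the corners are
$$\ell\to\ell'\ \text{(tile)},\qquad \ell'\to r,\qquad r\to\ell .$$
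At a free upper vertex with left segment $u$, right segment $u'$ and rung $r$, they are
$$u'\to u\ \text{(tile)},\qquad u\to r,\qquad r\to u' .$$
All other corners involve only axis-parallel sides and end segments of chains. At a free vertex, at most one of the two chain segments is an end segment.

In particular, the reverse of a corner at a free vertex never occurs. So a star that contains such a corner contains no side. Its corners then cover all but an $O(\zeta)$ fraction of $B(v,d/10)$, and their adjacent sides are parallel to within $O(\zeta)$.

Put $X=X_e$ in standard pose, and take a free vertex $v$ of its lower chain, with corner $\ell\to\ell'$. The rest of the star at $v$ must be two nearly right corners $\ell'\to z$ and $z\to\ell$. By the list above, $z$ is a rung $r$ ending at this version of $v$, and both corners belong to quadrilaterals.

The two quadrilaterals appear in the intended order. In the other order, each would have a side of length about $2d$ lying along $X$. One of them would then pass over a neighboring free vertex of $X$ and overlap the quadrilaterals that have corners there.

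So the two copies of $r$ lie along each other. The star at their upper end contains both $u\to r$ and $r\to u'$, since a star leaves no room for a further corner. It must be completed by $u'\to u$, or by two nearly right corners $u'\to z$ and $z\to u$. The list excludes the second option: $z$ would be a generic rung at the right end of $u'$ or at the left end of $u$, and that rung forms no corner with the other segment.

Hence the third corner belongs to a tile $X_{e'}$ whose pose is within $O(\zeta)$ of $\rho$. This tile is docked to $X$, so it is the same tile for every $v$. At every position, a rung joins the version used by $X_e$ to the version used by $X_{e'}$. Thus $P_{e'}\subseteq Q_e$, and Lemma IV.2 gives $e'\in\{a(e),b(e)\}$. ∎

**Theorem IV.2.** *There is $c>0$ such that, for every sufficiently small $\varepsilon$, some instance with slack $\varepsilon$, a square table, and 3-fat convex polygons has $\mathrm{MRB}\ge\exp(\varepsilon^{-c})$.*

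*Proof.* Every object has area at most 1. If $\beta$ objects are off the table, (1) shows that at most area $12\varepsilon N+\beta$ of the table is uncovered. Only $O(\sqrt N)$ tiles are within distance 1 of the table's boundary, and each point is within distance 1 of boundedly many tiles. By Lemmas IV.1 and IV.7, at some moment
$$\kappa N\le\beta+O(\sqrt N)+O\big((\varepsilon N+\beta)/w\big).$$
Choose $m=\varepsilon^{-\Theta(1)}$ so that $\varepsilon/w$ is below a small constant, and take $N=\exp(\Theta(m))$. Then $\beta=\Omega(wN)=\exp(\Omega(m))$. ∎

## V. Upper Bounds on MRB

We first show that one empty square, of bounded size relative to the largest object, makes buffers unnecessary. We then use boundedly many buffers to clear such a square.

In Secs. V-A and V-B, we assume a $(T,\varepsilon)$-slot system with all sizes at most 1. Put $\delta=\varepsilon/20$ and $\omega=\delta|W|$. Let $M$ be the least power of two that is at least $200\alpha^2/\delta$, and set
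$$D=\lceil6\alpha^2M^2/\delta\rceil,\qquad k=TD+1,\qquad \tau=6\alpha^2k(2k+1),\qquad \Lambda=M\lceil\sqrt{\tau/\delta}\,\rceil .$$
Thus $\Lambda^2=O(T^2\varepsilon^{-9})$.

We also assume that each of $\mathcal A_1$ and $\mathcal A_2$ leaves an axis-parallel square of side $\Lambda$ in $W$ empty. Then $\tau M^2\le\omega$, and $W$ has size at least $\Lambda/2$. Note that $4\alpha M/\Lambda\le\delta/3$ and $(1+\varepsilon)^{-2}\le1-15\delta$. Proposition II.1 therefore gives the following for every square grid of mesh at most $M$:

- The cells inside $W$ have total area at least $|W|-\omega$.
- The cells meeting $W$ have total area at most $2|W|$.
- The cells meeting $W/(1+\varepsilon)$ have total area at most $|W|-14\omega$.

### A. A Reference Layout

For an offset $o\in\{1,\dots,D\}$, put $g_1=M$ and $g_j=M2^{-o-(j-2)D}$ for $j\ge2$. The *$j$-cells* are the cells of the grid of mesh $g_j$ through the origin. These grids are nested.

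*Band $j$* consists of the objects whose size $s$ satisfies $g_{j+1}/M<s\le g_j/M$. A band has at most $TD$ types. Let $\Sigma_j$ be the total area of the slots in bands before $j$.

For an object $K$ of size $s$ in band $j$, put $\lambda_K=2\alpha g_{j+1}/s$. By Proposition II.1, the cells of any level beyond $j$ that meet a placed copy of $S(K)$ have total area at most $(1+\lambda_K)^2|S(K)|$.

**Lemma V.1.** *For some offset, $\sum_K\big((1+\lambda_K)^2-1\big)|S(K)|\le\omega$.*

*Proof.* For a uniformly random offset, $\lambda_K=2\alpha M2^{-i}$ with $i$ uniform in $\{1,\dots,D\}$. So the mean of $(1+\lambda_K)^2-1$ is at most $6\alpha^2M^2/D\le\delta$. The slots have total area at most $|W|$. ∎

Fix this offset. A *box* for an object $K$ of size $s$ is a square of side $2s$. It holds the slot $S(K)$ and has area at most $2\alpha^2|K|$. Box sides are powers of two. Therefore boxes packed into cells in decreasing order fill every cell but the last completely.

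**Lemma V.2.** *In any arrangement on $W$ of the objects or slots of band $j$, consider those not contained in a single $j$-cell. Three boxes for each of them fit into $j$-cells of total area at most $\omega$.*

*Proof.* They lie within distance $2g_j/M$ of the grid lines, so their total area is at most $16|W|/M$. The boxes have area at most $96\alpha^2|W|/M\le\omega/2$. One partly filled cell adds at most $M^2\le\omega/2$. ∎

We now build a layout of all slots, on a separate copy of the plane, that respects the grids. Let $U_1$ be a union of 1-cells with area between $|W|-5\omega$ and $|W|-4\omega$. After the slots of band $j$ have been placed in $U_j$, let $U_{j+1}$ be the union of the $(j+1)$-cells in $U_j$ that overlap none of them.

**Lemma V.3.** *For every $j$, the slots of band $j$ can be placed without overlaps, each inside one $j$-cell of $U_j$. Moreover, $|U_j|\le|W|-4\omega-\Sigma_j$.*

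*Proof.* Suppose that the earlier bands have been placed. Their slots lie in $U_1$ and do not overlap $U_j$, which gives the upper bound. Lemma V.1 gives
$$|U_j|\ge|W|-6\omega-\Sigma_j .$$

Take an arrangement of all slots on $W/(1+\varepsilon)$, and collect the $j$-cells that contain a whole slot of band $j$. Let $S(K)$ be a slot of an earlier band with $\lambda_K\le1$, and shrink it about its center by the factor $1-\lambda_K$. A $j$-cell that meets the shrunken slot lies inside $S(K)$, so it is not collected. Thus each earlier slot excludes area at least $(1-2\lambda_K)|S(K)|$, a bound that is trivial when $\lambda_K>1$.

By Lemma V.1, the collected cells have area at most $|W|-13\omega-\Sigma_j$. By Lemma V.2, the remaining slots of band $j$ fit into further cells of area at most $\omega$. The total is less than $|U_j|$. Copy the band-$j$ slots of all these cells into distinct cells of $U_j$. ∎

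### B. Rearrangement without Buffers

A *$j$-package* is a translated copy of a cell of $U_j$, holding the objects whose slots lie in that cell, each in its own slot. We ignore cells that contain no slot. The $j$-packages together hold exactly the objects of bands $j,j+1,\dots$. Let $J$ be the last nonempty band.

**Lemma V.4.** *From $\mathcal A_1$ one can reach, with no buffer, an arrangement in which all objects are in 1-packages occupying distinct 1-cells of $W$. Each object is moved at most $3J$ times.*

*Proof.* Choose $\tau$ of the 1-cells in the empty square and call their union the *tray*. Call a $j$-cell *free* if it lies in $W$, lies outside the tray, and overlaps no start pose of a band before $j$. By Lemmas V.1 and V.3, the free $j$-cells have total area at least
$$|W|-3\omega-\Sigma_j\ \ge\ |U_j|+\omega. \tag{2}$$

For $j=J+1,J,\dots,1$ we establish the following state. The bands before $j$ are at their start poses, and all other objects are in $j$-packages on distinct free $j$-cells. For $j=J+1$ this is $\mathcal A_1$.

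Suppose that the state holds for $j+1$. Take as items the objects of band $j$ and the $(j+1)$-packages. The packages form one extra type, whose slots and boxes are $(j+1)$-cells. There are at most $k$ types. We use two kinds of pattern:

- Each cell of $U_j$ gives a pattern, consisting of its band-$j$ slots and its subcells in $U_{j+1}$.
- Further patterns provide three extra slots for each band-$j$ object whose start pose is not inside one $j$-cell.

By (2) and Lemma V.2, these patterns can be assigned to distinct free cells.

Apply Lemma III.2 to the $j$-cells that overlap $W$ and lie outside the tray. A package overlaps one such cell, and an object overlaps at most four. The extra slots therefore ensure that $\sum_ca_i(c)\le\sum_cp_i(c)$.

Let $\mu_i$ be $6\alpha^2$ times the number of type-$i$ boxes that fill a $j$-cell. The objects that overlap a cell lie in a square of twice its side, so an area count gives $a_i(c),p_i(c)\le\mu_i$. The tray contains at least $\tau$ cells of level $j$. It therefore has room for $(2k+1)\mu_i$ spare slots of every type.

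All items are now moved into slots. By Lemma III.3, we move each item on to its own slot in the copies of the cells of $U_j$. This forms the $j$-packages, and it empties the tray and the extra slots. Each item has been moved at most three times in this stage. ∎

**Proposition V.1.** *Suppose that an $\alpha$-fat instance has a $(T,\varepsilon)$-slot system with sizes at most 1, and that each of $\mathcal A_1,\mathcal A_2$ leaves an axis-parallel square of side $\Lambda$ in $W$ empty. Then $\mathrm{MRB}=0$, and $6J+2$ moves per object suffice.*

*Proof.* The reference layout does not depend on either arrangement. Apply Lemma V.4 to both. The two results consist of the same 1-packages, possibly in different cells, and some 1-cell of $W$ is vacant. Connect them by Lemma III.3, and run the plan for $\mathcal A_2$ backwards. ∎

### C. Clearing a Square

**Theorem V.1.** *Let the table and the objects be $\alpha$-fat, and let the instance have slack $\varepsilon\in(0,1]$. For any $\mathcal A_1$ and $\mathcal A_2$, there is a plan with $O(n\log 2R)$ moves in which at most $B$ objects ever enter a buffer. In particular $\mathrm{MRB}\le B$. Here*

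*(a) $B=\exp(O(1/\varepsilon))$ in general;*

*(b) $B=\exp(O(\varepsilon^{-1/2}))$ if the objects are convex;*

*(c) $B=(2/\varepsilon)^{O(m)}$ if each object is a disc or a polygon with at most $m$ vertices;*

*(d) $B=(2/\varepsilon)^{O(R^2)}$ if the objects are convex with diameter ratio at most $R$.*

*The implied constants depend only on $\alpha$.*

*Proof.* In case (d), if $n<CR^2/\varepsilon^2$, buffer all objects. Otherwise take the slot system of Lemma III.1 and the corresponding $\Lambda$. We show that $B=20\alpha^4\Lambda^2=O(T^2\varepsilon^{-9})$ suffices. We may assume $n>B$.

Buffer the $16\alpha^4\Lambda^2$ objects of largest size, and rescale so that the largest remaining size is 1. Each buffered object leaves an empty square of side $1/\alpha$, which we call a *hole*. Comparing areas shows that $W$ has size at least $4\alpha\Lambda$. So it contains an axis-parallel square $Z$ of side $\Lambda$.

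The remaining objects and the holes that overlap $Z$ lie in a square of side $2\Lambda$. This gives three bounds:

- At most $4\alpha^2\Lambda^2$ holes overlap $Z$.
- At most $2\alpha^4\Lambda^2$ objects of size at least $1/\alpha$ overlap $Z$.
- The boxes of the smaller objects that overlap $Z$ have total area at most $8\alpha^2\Lambda^2$, so they fit into $8\alpha^4\Lambda^2$ holes.

Buffer the objects of size at least $1/\alpha$ that overlap $Z$ in $\mathcal A_1$ or in $\mathcal A_2$. At most $B$ objects are now buffered. In either arrangement, $Z$ can be emptied by moving the smaller objects that overlap it into holes that do not overlap it.

The objects still on the table retain their slot system, so Proposition V.1 connects the two resulting arrangements. Undo the clearing of $Z$ for $\mathcal A_2$, and put the buffered objects at their goals. Since $J=O(\log2R)$, the bound on the number of moves follows. ∎

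Theorems IV.1(a) and V.1(a) together show that, for every fixed $\alpha\ge10$, the worst-case MRB over $\alpha$-fat instances with slack $\varepsilon$ is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$.

## VI. Conclusion and Discussion

We have studied running buffers when the robot may also use the table for temporary placements. For fat objects on a fat table with slack, a bounded number of buffers always suffices, however many objects there are and however much they differ. The bound is controlled by the number of shapes that can be distinguished at resolution $\varepsilon$, and the lower bounds show that it must grow rapidly for rich families of shapes.

Our constants are far too large for practice. The construction also starts from an arrangement that witnesses the slack, and we have not addressed the cost of finding one.

We close with three open problems.

1. For fat convex objects, is the worst case $\exp(\Theta(\varepsilon^{-1/2}))$?
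2. For discs of arbitrary radii, our proof gives $O(\varepsilon^{-11})$ buffers. What is the right order?
3. Does an empty square of bounded size, relative to the largest diameter, make buffers unnecessary for all convex objects on a square table with slack, including arbitrarily thin ones?
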